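# Optimal Black-Box Dominance Guarantees for Monotonically-Constrained Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When an optimization problem cannot be approximated well, we may still ask how highly the output of a heuristic ranks among all solutions. A *combinatorial dominance guarantee* is a worst-case lower bound on the number of solutions which the output matches or beats.

Berend and Skiena [5, Theorem 1] proved such a guarantee for all *monotonically-constrained* problems over the subsets of an $n$-element set. Their incremental insertion heuristic evaluates at most $n$ subsets and dominates at least $2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}-1$ solutions. That bound is exact for that heuristic. Here we ask what the *best* heuristic can guarantee with $q$ evaluations.

It helps to think of an evaluation as testimony. A feasible set vouches for all of its subsets, and an infeasible set disqualifies all of its supersets. Incremental insertion calls $n$ witnesses who largely repeat one another, so that together they may be worth only two or three. We choose witnesses who hardly repeat one another at all. Table 1 summarizes the results.

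| Instances | Evaluations | Optimal black-box guarantee |
|---|---|---|
| All | $2\le q\le 1.24^n$ | $(1-o(1))\,q\,2^{\lfloor n/2\rfloor}$ |
| All | any $q\ge2$ | $\Theta\big(\sum_j\min\{\binom nj,\,q\binom{\lfloor n/2\rfloor}j\}\big)$ |
| Additive objective, known weights | $q\le n^{O(1)}$ | $\Theta(q^{0.6386}\,n^{-0.1807}\,1.7087^n)$ |
| At most $s$ minimal infeasible sets, $n\le s\le 2^{o(n)}$ | $(s+1)(n+1)\le q\le s^{O(1)}$ | $2^{\,n-(1+o(1))\sqrt{n\ln(s/\sqrt n)}}$ |
| All (randomized heuristics) | $2\le q\le\frac14\binom n{\lfloor n/2\rfloor}$ | $2^n-\Theta\big(\frac{2^n}{q(1+(\log q)/\sqrt n)}\big)$ in expectation |

Table 1: Our bounds for monotonically-constrained problems. The first four rows concern deterministic heuristics. Decimals are rounded.

In this paper:

- We determine the optimal deterministic guarantee for the whole class, within a factor of 5 for every $q\ge2$, and asymptotically for $2\le q\le1.24^n$. For large $n$, four evaluations already beat the bound of [5]. With $n$ evaluations we beat it by a factor of about $n/2$ for even $n$ and $n/3$ for odd $n$. A polynomial budget gains any desired polynomial factor, and cannot gain more.

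- We obtain exponential improvements in polynomial time for two broad subclasses. The base $\sqrt2$ rises to $1.7087$ for known additive objectives under arbitrary monotone constraints. It rises to $2-o(1)$ for arbitrary monotone objectives when there are polynomially many minimal infeasible sets.

- We determine, within a constant factor, how many solutions must beat a randomized heuristic in expectation, for $2\le q\le\frac14\binom n{\lfloor n/2\rfloor}$. Uniform sampling is optimal in order when $\log q=O(\sqrt n)$. Beyond that point, incremental insertion with a sliding window does better.

Our heuristics run in time polynomial in $n$ and $q$ (and in the length of the weights, when these are given). The optimality claims concern black-box heuristics, as defined in Section 2. They do not restrict a heuristic which exploits the encoding of a particular problem.

Section 1.1 reviews earlier work. Section 3 treats the general class, Section 4 the two subclasses, and Section 5 randomized heuristics.

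### 1.1 Previous Work

Dominance analysis grew out of work on the traveling salesman problem, notably by Glover and Punnen [11]. Alon, Gutin, and Krivelevich [3] obtained large domination ratios for several other problems. The treatment of infeasible solutions which we follow is that of [5] and its journal version with Twitto [6]. We know of no later improvement to their bound for the general class.

For incremental insertion on unweighted set cover, [5, Theorem 5] gives a guarantee of order $n^{-0.1807}1.7087^n$. Our Corollary 2 reaches this order with a single evaluation and arbitrary positive weights, and exceeds it as the budget grows. The same paper observes that a random solution has high expected dominance.

Oracle lower bounds for independence systems go back to Hausmann and Korte [13]; see [8] for black-box optimization in general. Hansel [12] showed that $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ queries identify any monotone Boolean function. Closest in method is the work of Esmer, Kulik, Marx, Neuen, and Sharma [9, 10]. They use covering families, rounding of weights, and oracle adversaries to study the *approximation ratio* attainable for monotone subset problems in exponential time.

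Several of our tools are standard. Section 3 uses second moments and conditional expectations [4]. Section 4.2 uses greedy and random transversal bounds in the style of Alon [2], and the usual shrinking of a set to a minimal one in learning monotone functions. Lemma 3 is a hypercontractive inequality of the type due to Bonami [7] and Ahlswede and Gács [1]. We prove the form that we need.

## 2 Definitions

An *instance* consists of $U=\{1,\dots,n\}$, a family of *feasible* subsets which contains $\emptyset$ and is closed under taking subsets, and an objective $g$ to be maximized. We require $g(X)\le g(Y)$ whenever $X\subseteq Y$ and $Y$ is feasible. All of our bad examples are strictly monotone, so the results also hold if strictness is required. Minimization problems reduce to this case by complementation.

As in [5], a feasible set $S$ *dominates* every infeasible set, and every feasible $X$ with $g(X)\le g(S)$. Its *blackball number* is the number of sets which it does not dominate.

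An *evaluation* of $X$ either *rejects* $X$ as infeasible, or *accepts* it and reveals $g(X)$. A *black-box heuristic* learns about the instance only through evaluations, which it may choose adaptively. It must always return a feasible set. Let $D(n,q)$ be the largest dominance guarantee of a deterministic black-box heuristic making at most $q$ evaluations.

Throughout, $m=\lfloor n/2\rfloor$, $\log$ is to base 2, and $H$ is the binary entropy function. Unless stated otherwise, our heuristics return the best accepted set, or $\emptyset$ if there is none.

## 3 Guarantees for the General Class

**Theorem 1** *For $n,q\ge2$, let*
$$\Phi(n,q)=\sum_{j=0}^m\min\Big\{2\binom nj,\ q\binom mj\Big\}.$$
*Then*
$$\frac{\Phi(n,q)}5\ \le\ \sum_{j=0}^m\frac{q\binom mj}{1+q\binom mj/\binom{2m}j}\ \le\ D(n,q)\ \le\ \Phi(n,q).\tag{1}$$
*The lower bound is achieved by a non-adaptive heuristic running in time polynomial in $n$ and $q$.*

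We cannot predict which evaluations will be accepted. We therefore bound the number of dominated sets in terms of pairwise intersections only, since for sets of half size these survive complementation. Given $r$ and reals $t_0,\dots,t_r$, put
$$\alpha=\sum_{j=0}^r(2t_j-t_j^2)\binom rj,\qquad \psi(x)=\sum_{j=0}^r t_j^2\binom xj .$$

**Lemma 1** *Let $Z_i$, $i\in I$, be $r$-sets, not necessarily distinct. The number of sets contained in at least one of them is at least*
$$|I|\,\alpha-\sum_{i\ne i'}\psi(|Z_i\cap Z_{i'}|),$$
*where the sum is over ordered pairs from $I$.*

**Proof:** If a $j$-set lies in exactly $d\ge1$ of the $Z_i$, then
$$1\ge 2t_jd-t_j^2d^2=(2t_j-t_j^2)\,d-t_j^2\,d(d-1).$$
Sum over all such sets. ∎

**Lemma 2** *Let $\mathcal Z$ consist of at least a fraction $\theta>0$ of the $r$-subsets of an $N$-set. Put $\lambda_j=q\binom rj/\big(\theta\binom Nj\big)$ and $t_j=1/(1+\lambda_j)$. There are $Z_1,\dots,Z_q\in\mathcal Z$ with*
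$$q\alpha-\sum_{i\ne i'}\psi(|Z_i\cap Z_{i'}|)\ \ge\ \sum_{j=0}^r\frac{q\binom rj}{1+\lambda_j}.$$
*Suppose that $\theta\in\{1,\frac12\}$ and that $\mathcal Z$ consists of the $r$-sets of weight at most a given bound, for given integer weights in $[0,N+1]$. Then the $Z_i$ can be found in time polynomial in $N$ and $q$.*

**Proof:** A fixed $j$-set lies in a uniformly random $Z\in\mathcal Z$ with probability at most $\lambda_j/q$. Hence for every $r$-set $Z'$,
$$\mathbb E\,\psi(|Z\cap Z'|)\le\bar\psi:=\frac1q\sum_j t_j^2\lambda_j\binom rj .$$
We may thus choose $Z_1,Z_2,\dots$ in turn so that $\sum_{i'<i}\psi(|Z_i\cap Z_{i'}|)\le(i-1)\bar\psi$. The sum over all ordered pairs is then at most $q^2\bar\psi$, and
$$q\alpha-q^2\bar\psi=q\sum_j\binom rj\big(2t_j-t_j^2(1+\lambda_j)\big)=q\sum_j\binom rj t_j .$$

To find $Z_i$, decide its elements one at a time, never increasing the conditional expectation of $\sum_{i'<i}\psi(|Z\cap Z_{i'}|)$. For this we must count, for each $i'$ and $x$, the members of $\mathcal Z$ which extend the decisions so far and meet $Z_{i'}$ in $x$ elements. Dynamic programming over size, weight, and intersection size does so in polynomial time. ∎

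**Proof of Theorem 1:** Apply Lemma 2 to all $m$-subsets of $V=\{1,\dots,2m\}$, with $\theta=1$ and zero weights. Evaluate the resulting sets $Z_1,\dots,Z_q$.

The output dominates every subset of an accepted $Z_i$. It also dominates $V\setminus Y$ whenever $Y\subseteq V\setminus Z_i$ for a rejected $Z_i$. These two collections are disjoint, the first being feasible and the second infeasible. Apply Lemma 1 to the accepted sets, and separately to the complements in $V$ of the rejected sets. We have
$$|(V\setminus Z_i)\cap(V\setminus Z_{i'})|=|Z_i\cap Z_{i'}|$$
and $\psi\ge0$. So the two bounds add up to at least the left side of the inequality in Lemma 2. This proves the middle inequality of (1).

For $j\le m$ we have $\binom{2m}j\ge\frac12\binom nj$. The reciprocal of the $j$th term of the middle sum is therefore at most $1/\big(q\binom mj\big)+4/\big(2\binom nj\big)$. This gives the first inequality.

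For the last inequality, run any heuristic on the instance where $X$ is feasible iff $|X|\le m$, and $g(X)=|X|$. Let $\mathcal L$ consist of $\emptyset$ and all subsets of accepted sets. The output $S$ belongs to $\mathcal L$, since otherwise we could make $S$ and its supersets infeasible without changing any answer.

Now form a second instance, whose infeasible sets are just the supersets of the rejected sets. Give a feasible set $X$ the value $|X|$ if $X\in\mathcal L$, and $|X|+n$ otherwise. This objective is strictly monotone, as $\mathcal L$ is closed under subsets. The heuristic receives the same answers and again returns $S$, which now dominates only members of $\mathcal L$ and infeasible sets.

Accepted sets and complements of rejected sets have at most $m$ elements. So for $1\le j\le m$, the $j$-sets in $\mathcal L$ and the infeasible $(n-j)$-sets together number at most $q\binom mj$, and also at most $2\binom nj$. For $j=0$ they number at most $2=\min\{2,q\}$. Summing over $j$ gives $\Phi(n,q)$. ∎

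The bound changes character at an exponential budget. Let $\varphi(x)=H(x)-\frac12H(2x)$. Since $\varphi'(x)=\log\frac{2-2x}{1-2x}>0$, this function increases from 0 to 1 on $[0,\frac12]$. Put
$$c^*=2^{\varphi(1/4)}=2^{3/2}3^{-3/4}\approx1.2408 .$$

**Corollary 1** *(a) For fixed $c<c^*$ and $2\le q\le c^n$, we have $D(n,q)=(1-o(1))\,q\,2^{\lfloor n/2\rfloor}$.*

*(b) For fixed $x\in[\frac14,\frac12]$ and $q=2^{\varphi(x)n+o(n)}$, we have $D(n,q)=2^{H(x)n+o(n)}$.*

**Proof:** (a) Clearly $\Phi(n,q)\le q2^m$. By Stirling's formula, $\binom mj/\binom{2m}j=2^{-\varphi(j/n)n+o(n)}$ uniformly in $j$. Choose $x<\frac14$ with $\varphi(x)>\log c$. For $j\ge xn$, the denominators in the middle sum of (1) are uniformly $1+o(1)$. These $j$ account for all but an $o(1)$ fraction of $\sum_j\binom mj=2^m$.

(b) The exponential growth rate of $\Phi$ is the maximum over $y\in[0,\frac12]$ of $\min\{H(y),\,\varphi(x)+\frac12H(2y)\}$. Both entries equal $H(x)$ at $y=x$. The first is smaller for $y<x$, and the second is smaller for $y>x$. ∎

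## 4 Class-Specific Analysis

The second instance above has a contrived objective, and may have very many maximal feasible sets. We now show that structure in either the objective or the constraints permits an exponential gain in polynomial time.

### 4.1 Additive Objectives

Suppose that $g(X)=\sum_{i\in X}w_i$, with positive rational weights known to the heuristic. Feasibility is still a black box. Let $D_+(n,q)$ be the optimal deterministic guarantee over such instances, and put
$$A_k=\sum_{j\le k}\binom nj,\qquad C_k=\sum_{j=0}^{n-k}\min\Big\{\binom nj,\ q\binom{n-k}j\Big\},\qquad \Psi(n,q)=\max_{0\le k\le n}\min\{A_k,C_k\}.$$
Note that $A_k$ increases with $k$, while $C_k$ does not increase.

**Theorem 2** *For all sufficiently large $n$ and all $q\ge1$,*
$$\Psi(n,q)/14\le D_+(n,q)\le2\Psi(n,q).$$
*The lower bound is achieved in time polynomial in $n$, $q$, and the length of the weights.*

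**Proof:** Let $k$ attain the maximum in $\Psi$. Since $C_j\ge2^{n-j}$ for every $j$, the choice $j=\lfloor n/4\rfloor$ shows that $\Psi\ge2^{3n/4}$ for large $n$. As $H(1/6)<3/4$, it follows that $k\ge n/6$.

Assume that $w_1$ is the largest weight. On $V=U\setminus\{1\}$ define rounded weights $u_i=\lfloor nw_i/w_1\rfloor$. Let $\tau$ be a median of $u(X)$ over the $(k-1)$-subsets $X$ of $V$; it can be computed by dynamic programming. Let $\mathcal Z$ consist of the sets $V\setminus X$ with $|X|=k-1$ and $u(X)\ge\tau$. Apply Lemma 2 with $N=n-1$, $r=n-k$, and $\theta=\frac12$, and evaluate the sets $U\setminus Z_i$. We consider two cases.

*Case I: some set is accepted.* The output then has weight at least $w_1+\tau w_1/n$. Every $Y\subseteq V$ with $u(Y)\le\tau$ has weight at most $(\tau+|Y|)w_1/n$, and so is dominated.

For each $j\le k-1$, at least half of the $j$-subsets of $V$ have $u(Y)\le\tau$, because a uniform $j$-subset of a uniform $(k-1)$-subset is uniform. Thus we dominate at least $A'/2$ sets, where $A'=\sum_{j\le k-1}\binom{n-1}j$. Moreover,
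$$A_k=2A'+\binom{n-1}k\le\Big(2+\frac{n-k}k\Big)A'\le7A' .$$

*Case II: every set is rejected.* Then $U\setminus Y$ is infeasible whenever $Y$ lies in some $Z_i$. For $j\le n-k$ we have $\binom{n-1}j\ge\frac kn\binom nj\ge\frac16\binom nj$. By Lemmas 1 and 2, the number of infeasible sets is at least
$$\sum_{j=0}^{n-k}\left(\frac1{q\binom{n-k}j}+\frac{12}{\binom nj}\right)^{-1}\ge\frac{C_k}{13}.$$

This proves the lower bound. For the upper bound, let $k$ now be the largest index with $A_k\le\Psi$. If $k=n$ there is nothing to prove. Otherwise $C_{k+1}\le\Psi$.

Run a heuristic with unit weights, the feasible sets being those of size at most $k$. Then make every set feasible except the supersets of the rejected sets. The run is unchanged, and its output has size at most $k$. The complements of the infeasible sets lie in at most $q$ sets of size at most $n-k-1$. So the output dominates at most $A_k+C_{k+1}\le2\Psi$ sets. ∎

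Let $\kappa\approx0.2271$ be the root in $(0,\frac12)$ of $H(\kappa)=1-\kappa$, and let $\gamma=1/\log\frac{2(1-\kappa)}\kappa\approx0.3614$.

**Corollary 2** *For $1\le q\le n^{O(1)}$,*
$$D_+(n,q)=\Theta\big(q^{1-\gamma}\,n^{-\gamma/2}\,2^{(1-\kappa)n}\big).$$

**Proof:** Let $k=\kappa n+y$ with $y=O(\log n)$. Stirling's formula gives
$$A_k=\Theta\Big(n^{-1/2}\,2^{(1-\kappa)n}\big(\tfrac{1-\kappa}\kappa\big)^y\Big).$$
For $j\ge(n-k)/2$ and large $n$ we have $\binom{n-k}j/\binom nj\le(1-k/n)^j<1/q$. Hence $C_k=\Theta(q2^{n-k})$. If $y=\gamma\log(q\sqrt n)+O(1)$, both $A_k$ and $C_k$ have the stated order. By monotonicity, $\Psi$ lies between them. ∎

### 4.2 Problems with Few Obstructions

We now allow any monotone objective. Call a minimal infeasible set an *obstruction*. In set cover, for example, there is at most one obstruction for each point to be covered.

**Theorem 3** *Let $s\ge n$ and $L=\ln(s/\sqrt n)$. On instances with at most $s$ obstructions, a deterministic heuristic making at most $(s+1)(n+1)$ evaluations guarantees*
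$$2^{\,n-\sqrt{nL}-\sqrt n-1}$$
*in time polynomial in $n$ and $s$. If $s\le2^{o(n)}$, no deterministic heuristic making $s^{O(1)}$ evaluations guarantees more than $2^{\,n-(1-o(1))\sqrt{nL}}$, even when it is given the obstructions.*

**Proof:** Keep a list of obstructions, initially empty. In each round, build a set $T$ meeting all listed obstructions, by repeatedly adding an element which lies in the most obstructions not yet met. If $U\setminus T$ is feasible, return it. Otherwise scan its elements, deleting each one whose removal leaves the set infeasible. This yields an obstruction disjoint from $T$, which is therefore new, and we add it to the list. There are at most $s+1$ rounds, each with at most $n+1$ evaluations.

Put $x=\sqrt{nL}$ and consider the last round. If a listed obstruction has size at most $x$, there are at least $2^{n-x}$ infeasible sets. Otherwise each greedy step meets at least a fraction $x/n$ of the remaining obstructions. After $\lceil x\rceil$ steps at most $se^{-x^2/n}=\sqrt n$ remain, so $|T|\le x+\sqrt n+1$. The output dominates its $2^{n-|T|}$ subsets, as required.

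For the converse, fix $0<\varepsilon<1$ and put $r=\lfloor(1-\varepsilon)x\rfloor$, which is $o(n)$. Choose $s$ independent uniform $r$-sets as obstructions. For large $n$, each misses a given $r$-set with probability at least
$$\Big(1-\frac r{n-r}\Big)^r\ge e^{-(1-\varepsilon)L}.$$
The expected number of $r$-sets meeting all obstructions is thus at most $\exp(r\ln n-\sqrt n\,e^{\varepsilon L})$. This is below 1 for large $n$, since $\ln n\le2L$ and hence $r\ln n\le2\sqrt n\,L^{3/2}$. Fix a choice with no such $r$-set. Every feasible set then has fewer than $n-r$ elements, and at most $s2^{n-r}$ sets are infeasible.

Run a heuristic with $q$ evaluations on $g(X)=|X|$. Then add $n$ to the value of each feasible set which lies neither in an accepted set nor in the output. The run is unchanged, and the output dominates at most $(s+q+1)2^{n-r}$ sets. Finally, $\log(s+q+1)=O(L)=o(x)$, and $\varepsilon$ was arbitrary. ∎

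**Corollary 3** *If the number of obstructions is polynomial in $n$, a guarantee of $2^{\,n-O(\sqrt{n\log n})}$ is achievable in polynomial time, for every monotone objective.*

## 5 Expected Dominance Bounds for Randomized Heuristics

Let $R(n,q)$ be the least worst-case expected blackball number of a randomized black-box heuristic making at most $q$ evaluations. Taking the best of $q$ uniform samples gives $R(n,q)\le2^n/(q+1)$. The next theorem shows how much monotonicity can add.

**Theorem 4** *For all sufficiently large $n$ and $2\le q\le\frac14\binom nm$,*
$$R(n,q)=\Theta(2^n/Q),\qquad\text{where}\quad Q=q\Big(1+\frac{\log q}{\sqrt n}\Big).$$
*The implied constants are absolute, and the upper bound is achieved in time $q\,n^{O(1)}$.*

The heuristic is built from *sweeps*, which use the familiar two-pointer scan. Place the elements independently and uniformly into $d$ bundles. The *window* $W[a,b]$ is the union of bundles $a+1,\dots,b$, and is empty if $b\le a$. Start with $a=b=0$. While $b<d$, evaluate $W[a,b+1]$. Increase $b$ by one if it is accepted, and $a$ by one otherwise. This takes at most $2d$ evaluations.

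Every nonempty feasible window $W[a_0,b_0]$ lies in an accepted one. Indeed, consider the first step after which $a>a_0$ or $b=b_0$. It cannot be a rejection, as the rejected set would lie in $W[a_0,b_0]$. So it accepts some $W[a,b_0]$ with $a\le a_0$.

Thus $O(d)$ evaluations dominate all of the roughly $d^2/2$ windows. We show that $\Omega(d+d^2/\sqrt n)$ of these behave like independent uniform samples, as far as hitting a small family is concerned.

**Lemma 3** *Let $(\xi_i,\eta_i)$, $1\le i\le n$, be independent, identically distributed pairs of bits. Suppose that $(0,0)$ and $(1,1)$ each have probability at least $\frac14$, and let $\delta=\Pr(\xi_i\ne\eta_i)$. Define $\nu$ by $2/\nu=1+\delta/12$. Then for all nonnegative $f,h$,*
$$\mathbb E\,f(\xi)h(\eta)\le\|f(\xi)\|_\nu\,\|h(\eta)\|_\nu .$$

**Proof:** First let $n=1$, and normalize so that $\mathbb Ef^2=\mathbb Eh^2=1$. By symmetry, assume that $(0,1)$ has probability at least $\delta/2$. So do $(0,0)$ and $(1,1)$. Put $u=f(0)-h(0)$, $v=f(0)-h(1)$, and $w=f(1)-h(1)$. Then
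$$\operatorname{Var}f+\operatorname{Var}h\le\tfrac14\big((v-w)^2+(u-v)^2\big)\le u^2+v^2+w^2 ,$$
and therefore
$$\mathbb Efh=1-\tfrac12\mathbb E(f-h)^2\le\exp\big(-\tfrac\delta4(\operatorname{Var}f+\operatorname{Var}h)\big).$$

The mean $p$ of $\xi_1$ lies in $[\frac14,\frac34]$. By Cauchy–Schwarz, $(f(0)+f(1))^2\le1/(p(1-p))<6$. Hence
$$\mathbb Ef^4=1+(f(0)+f(1))^2\operatorname{Var}f\le e^{6\operatorname{Var}f}.$$
Hölder's inequality gives $1=(\mathbb Ef^2)^{4-\nu}\le(\mathbb Ef^\nu)^2(\mathbb Ef^4)^{2-\nu}$, so
$$\|f\|_\nu\ge(\mathbb Ef^4)^{-\delta/24}\ge\exp\big(-\tfrac\delta4\operatorname{Var}f\big).$$
The same holds for $h$, which settles $n=1$.

For larger $n$, condition on the last pair and use induction. Then apply the case $n=1$ to $x\mapsto\|f(\cdot,x)\|_\nu$ and $y\mapsto\|h(\cdot,y)\|_\nu$. ∎

**Lemma 4** *Let $n\ge16$, let $d$ be a positive multiple of 8, and let $\mathcal B$ be a family of at most $2^{n-d}$ subsets of $U$. Some window belongs to $\mathcal B$ with probability at least $c_0\,d(1+d/\sqrt n)\,|\mathcal B|/2^n$, where $c_0>0$ is absolute.*

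**Proof:** We may assume that $\mathcal B$ is nonempty. If at least half of its members have size at least $n/2$, let $\mathcal B'$ consist of those and put $\sigma=1$. Otherwise let $\mathcal B'$ consist of the other members and put $\sigma=-1$. Consider the windows $W[a,b]$ with
$$0\le a\le d/8,\qquad b=a+d/2+\sigma i,\qquad 0\le i\le d/(2\sqrt n).$$
There are $M\ge\frac d{24}(1+d/\sqrt n)$ such pairs $(a,b)$. All these windows contain bundles $d/8+1,\dots,3d/8$, and avoid the last $d/4$ bundles. So Lemma 3 applies to the indicator vectors of any two of them, with $\delta=(|a-a'|+|b-b'|)/d$.

Such a window $W$ contains each element independently with probability $p=\frac12+\sigma i/d$. For $X\in\mathcal B'$, the choice of $\sigma$ gives
$$2^n\Pr(W=X)=(2p)^{|X|}(2-2p)^{n-|X|}\ge\big(4p(1-p)\big)^{n/2}\ge\Big(1-\frac1n\Big)^{n/2}\ge\frac12 .$$
Define $f_{ab}(X)=1/\big(2^{n+1}\Pr(W[a,b]=X)\big)$ for $X\in\mathcal B'$, and $f_{ab}(X)=0$ otherwise. The random variable $F_{ab}=f_{ab}(W[a,b])$ lies in $[0,1]$ and has mean $\beta=|\mathcal B'|/2^{n+1}\le2^{-d}$. Hence $\|F_{ab}\|_\nu^\nu\le\beta$, and Lemma 3 gives
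$$\mathbb E\,F_{ab}F_{a'b'}\le\beta^{1+\delta/12}\le\beta\,2^{-(|a-a'|+|b-b'|)/12}.$$
So $F=\sum F_{ab}$ satisfies $\mathbb EF=M\beta$ and $\mathbb EF^2\le KM\beta$, where $K=\big(\sum_{z\in\mathbb Z}2^{-|z|/12}\big)^2$. By Cauchy–Schwarz, $\Pr(F>0)\ge M\beta/K$. Since $\beta\ge|\mathcal B|/2^{n+2}$, the lemma follows. ∎

**Proof of Theorem 4:** The upper bound is trivial for $q<2^{16}$. Otherwise put $d=8\lfloor(\log q)/16\rfloor$, so that $\frac14\log q\le d\le\frac12\log q$. Perform $\lfloor q/(2d)\rfloor$ independent sweeps.

Fix a ranking of the feasible sets by decreasing value. If the blackball number of the output is at least $t$, then none of the first $t$ sets is a window of any sweep. For $t\le2^{n-d}$, Lemma 4 bounds the probability of this by $\exp(-c_1Qt/2^n)$, with $c_1>0$ absolute. For larger $t$, the probability is at most $\exp(-c_1Q2^{-d})\le e^{-c_1\sqrt q}$. Summing over $t$, the expected blackball number is at most
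$$\frac{2^n}{c_1Q}+2^ne^{-c_1\sqrt q}=O(2^n/Q).$$

For the lower bound, let the feasible sets be those of size at most $m$. Put $g(X)=|X|+n$ for $X\in\mathcal B$, and $g(X)=|X|$ otherwise. Here $\mathcal B$ will be a random family of feasible sets, of fixed cardinality and closed under feasible supersets. It will contain any given set with probability at most $1/(2q+2)$.

Fix the coins of a heuristic, and consider its run on $g(X)=|X|$. With probability at least $\frac12$, neither the evaluated sets nor the output belong to $\mathcal B$. The actual run is then the same, and all of $\mathcal B$ beats the output. Averaging gives $R(n,q)\ge|\mathcal B|/2$. It remains to choose $\mathcal B$ with $|\mathcal B|=\Omega(2^n/Q)$.

*Case I: $q\ge2^{n/8}$.* Take a uniformly random family of $\lfloor\binom nm/(2q+2)\rfloor\ge1$ sets of size $m$. Its cardinality is $\Omega(2^n/(q\sqrt n))$, and $Q\ge q\sqrt n/8$.

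*Case II: $q<2^{n/8}$.* Put $\pi_t=\binom mt/\binom nt\le2^{-t}$, and take the least $t$ with $\pi_t\le1/(2q+2)$. Then $t\le\log q+3$. For large $n$ we have $\pi_t/\pi_{t-1}=\frac{m-t+1}{n-t+1}\ge\frac14$, so $\pi_t=\Omega(1/q)$.

Let $\mathcal B$ consist of the feasible supersets of a uniformly random $t$-set. It contains a given set with probability at most $\pi_t$. It has $N_i=\binom{n-t}{m-t-i}$ members of size $m-i$, where $N_0=\pi_t\binom nm$ and
$$\frac{N_{i+1}}{N_i}=\frac{m-t-i}{n-m+i+1}\ge1-\frac{2(t+2i+2)}n .$$
Put $\ell=\lfloor n/(8(t+\sqrt n))\rfloor$. For $i\le\ell$ we get $N_i/N_0\ge1-2\ell(t+\ell+1)/n\ge\frac34$. Consequently,
$$|\mathcal B|\ge\tfrac34(\ell+1)N_0=\Omega\Big(\frac n{t+\sqrt n}\cdot\frac{2^n}{q\sqrt n}\Big)=\Omega(2^n/Q).$$
∎
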